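\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\tra}{\operatorname{tr}}

\begin{document}

\title{A Globally Convergent Adaptive Output-Feedback PI Passivity-based Controller for a Class of Power Converters, without Excitation Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bobtsov, Ortega, Nikolaev and He proved global regulation of averaged power converters by an observer-based PI passivity-based controller. They assumed known parameters, positive definite dissipation, an unconstrained duty ratio and an excitation condition on the closed-loop trajectory. We give an adaptive design that needs no excitation, admits saturation and semidefinite dissipation, and works for all positive gains. The sources, and the resistive elements whose voltage or current is measured, may be unknown within a compact convex set. We assume that the converter is open-loop stable at its operating points and, if the integrator has no leakage, some algebraic conditions on the state-feedback loop. Then all signals are bounded and the measured regulated outputs converge globally. The full state is regulated whenever some time-invariant, locally Lipschitz output feedback can regulate it with bounded signals. The proof rests on the fact that the PI loop tolerates all square integrable perturbations; this is false in general for $\call_r$ with $r>2$. As an application, a \'Cuk converter with unknown load and input voltage is globally regulated to a feasible set point by measuring only its output voltage.
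\end{abstract}

\section{Introduction}
\label{sec1}

A PI controller is placed around a power converter to hold an output at its reference when the load and the supply are not known. The averaged converter model is bilinear, so gains tuned on a linearization carry no large-signal guarantee. Passivity-based control (PBC) addresses this difficulty. The incremental model of a converter is passive \cite{SANVER}, and a PI acting on the passive output is globally stabilizing for all positive gains, under a detectability condition \cite{HERetal}. This PI-PBC has two costs: the passive output depends on the whole state, and it also depends on the load and the sources through the equilibrium.

Bobtsov, Ortega, Nikolaev and He \cite[Proposition 3]{BOBetal} dealt with the first cost by means of a finite-time observer. Their result assumes known parameters, a positive definite dissipation matrix, an unconstrained duty ratio and an excitation inequality along the closed-loop trajectory. They name the adaptive case as future work. The journal version \cite{BOBetalj} adds an adaptive observer and retains an excitation requirement.

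Several other results are close to ours. The load is estimated in \cite{HERetal} with the state measured. For known parameters, reduced-order observers are given in \cite{JAAetal} for converters satisfying a linear matrix inequality. Leakage, saturation and the offsets caused by parameter errors are studied in \cite{ZONetal}, with state feedback and positive definite dissipation. For dissipative state-affine systems with known parameters, Sacchelli \emph{et al.} \cite[Theorems 4 and 17]{SACetal} showed that detectability at the target suffices to pass from state to output feedback. Their result is semiglobal for a small constant observer gain, and global for a state-dependent gain built from a Lyapunov function. Adaptive voltage feedback for two-dimensional converters is developed in \cite{CISetal}. Integral control of stable nonlinear plants needs little model information, but requires a small gain and a condition on the steady-state map \cite{SIM}.

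The objective of this paper is to remove both costs together, for converters of any dimension. The proposed controller has the following properties.
\begin{enumerate}[{\bf F1}]
\item Its hypotheses are \emph{algebraic conditions on the model} (Assumptions \ref{ass1} and \ref{ass2}). They hold whenever the dissipation is positive definite and the inputs act independently at the equilibrium. They also hold for the \'Cuk converter with ideal inductors and capacitors. No excitation is assumed or injected.
\item Under these hypotheses, the measured regulated outputs converge globally \emph{for all positive gains}, with the duty ratio either unconstrained or confined to a compact convex set. The sources, and the resistive elements whose voltage or current is measured, may be \emph{unknown} within a compact convex set.
\item Under the same hypotheses, the full state and the input are regulated \emph{if and only if} some time-invariant, locally Lipschitz dynamic output feedback regulates them with bounded signals.
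\item If the parameters are known and the integrator has any positive leakage, stabilizability and detectability of the linearization are \emph{necessary and sufficient} for global asymptotic stability, with any constant positive gains.
\end{enumerate}
The \emph{main contribution} is Proposition \ref{pro3}, which gives {\bf F2} and {\bf F3}. The inductances and capacitances are assumed known throughout. Convergence is asymptotic, and we claim neither finite-time estimation nor convergence of the parameter estimates.

The design combines two ingredients.
\begin{enumerate}[{\bf T1}]
\item A new robustness property of the PI-PBC. Under Assumption \ref{ass1} it converges when the state equation, the passive output and the rate of change of the parameters are perturbed by arbitrary $\call_2$ signals. Convergence of passive and dissipative systems under finite-energy inputs is studied in \cite{JAYWEI,JAYetal}. Our perturbations need not enter through the passive port, and their power need not be dominated by the dissipation. We use instead that the energy dissipated up to time $t$ is $o(t)$.
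\item An adaptive observer of the filtered-regressor type of Zhang \cite{ZHA}, with the continuous gradient projection of Antipin \cite{ANT}. We normalize the output injection along with the adaptation. This makes all correction terms square integrable for every input, even if the converter state grows without bound.
\end{enumerate}
The separation into a robust controller and an estimator is the modular approach of \cite{KKK}. That regulation does not require identification is a classical idea, see \cite{MOR}.

Section \ref{sec2} presents the model and establishes {\bf T1}. The observer is designed in Section \ref{sec3}, and the closed loop is analyzed in Section \ref{sec4}. Section \ref{sec5} treats the \'Cuk converter, and Section \ref{sec6} concludes.\\

\noindent{\bf Notation.} $|x|$ is the Euclidean norm, $|x|_K^2:=x^\top Kx$, and $\|\cdot\|$ is the induced matrix norm. The $\call_2$ norm of a signal is $\|\cdot\|_2$. Matrices written as $K>0$ or $K\ge0$ are symmetric.

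\section{The PI-PBC and the Observer Problem Formulation}
\label{sec2}

We use the averaged port-Hamiltonian model of \cite{HERetal,BOBetal}. Its stored energy is $\frac12x^\top Qx$ with a known $Q>0$. The change of coordinates $x\mapsto Q^{1/2}x$ preserves the form of the model, so we take $Q=I_n$ and write
\begin{equation}
\label{sys}
\dot x=f(x,u,\theta):=\Lambda(u,\theta)x+G(u)E(\theta),\qquad y_m=Cx,
\end{equation}
where
\[
\Lambda(u,\theta):=J_0+\sum_{i=1}^mJ_iu_i-R(\theta),\qquad G(u):=G_0+\sum_{i=1}^mG_iu_i,\qquad J_i=-J_i^\top .
\]
Here $x\in\rea^n$, and only $y_m\in\rea^p$ is measured. The duty ratio $u$ lies in a set $U$, which is either $\rea^m$ or a compact convex subset of $\rea^m$. The constant vector $\theta$ is \emph{unknown} and belongs to a known compact convex set $\Theta\subset\rea^q$. The dissipation matrix and the sources are
\[
R(\theta)=R_0+\sum_{j=1}^q\theta_jR_j,\qquad E(\theta)=E_0+\sum_{j=1}^q\theta_jE_j,
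\]
with $R(\theta)\ge0$ on $\Theta$. We assume that $R_j=N_jC$, $j=1,\dots,q$, for some matrices $N_j$. This means that the unknown resistive elements act on measured variables, as does a load across a measured voltage. The unknown sources may be located anywhere. Consequently,
\begin{equation}
\label{reg}
f(x,u,\theta)-f(x,u,\theta')=\varphi(y_m,u)(\theta-\theta'),
\end{equation}
where the $j$-th column of $\varphi(y_m,u)$ is $G(u)E_j-N_jy_m$.

The desired operating point is given by Lipschitz maps $x^\star:\Theta\to\rea^n$ and $u^\star:\Theta\to\operatorname{int}U$ such that $f(x^\star(\theta),u^\star(\theta),\theta)=0$.\\

\noindent{\bf Control Objective.} Consider controllers
\begin{equation}
\label{con}
\dot\chi=F(\chi,y_m),\qquad u=H(\chi,y_m)\in U,
\end{equation}
with $F$ and $H$ locally Lipschitz, together with a nonempty closed set $\mathcal X\subset\rea^{n_\chi}$, all independent of $\theta$. Such a controller achieves \emph{global state regulation} if, for every $\theta\in\Theta$ and every $(x(0),\chi(0))\in\rea^n\times\mathcal X$, the solution is bounded, $\chi$ stays in $\mathcal X$, and
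\[
\lim_{t\to\infty}(x(t),u(t))=(x^\star(\theta),u^\star(\theta)).
\]

\subsection{The full-state feedback PI-PBC}

Let $B(\theta)\in\rea^{n\times m}$ have columns $J_ix^\star(\theta)+G_iE(\theta)$. Then
\begin{equation}
\label{inc}
f(x,u,\theta)=\Lambda(u,\theta)(x-x^\star(\theta))+B(\theta)(u-u^\star(\theta)),
\end{equation}
and the passive output of \cite{HERetal} is $B^\top(\theta)(x-x^\star(\theta))$. Given a signal $s$ that stands for this output, and a signal $\vartheta\in\Theta$ that stands for $\theta$, we implement the PI as
\begin{equation}
\label{pi}
u=\Pi_U(w-K_Ps),\qquad
\dot w=K_I\big[K_P^{-1}(u-w)-\sigma(w-u^\star(\vartheta))\big].
\end{equation}
The gains $K_P>0$ and $K_I>0$ are arbitrary, and $\Pi_U$ is the projection onto $U$ in the norm $|\cdot|_{K_P^{-1}}$. For a box and a diagonal $K_P$, it is the usual saturation. This is the classical automatic-reset form of a PI \cite{ASTHAG}, with an \emph{optional} leakage $\sigma\ge0$ as in \cite{ZONetal}. If $U=\rea^m$ and $\sigma=0$, the substitution $w=-K_Ix_c$ gives $\dot x_c=s$ and $u=-K_Ps-K_Ix_c$, which is the PI of \cite{HERetal,BOBetal}.

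\begin{assumption}
\label{ass1}
For every $\theta\in\Theta$ the pair $(\Lambda(u^\star(\theta),\theta),B(\theta))$ is stabilizable. If $\sigma=0$, the following conditions also hold for every $\theta\in\Theta$.
\begin{enumerate}[(i)]
\item The pair $(\Lambda(v,\theta),B(\theta))$ is stabilizable for all $v\in U$.
\item If $v\in U$, $f(x,v,\theta)=0$ and $B^\top(\theta)(x-x^\star(\theta))=0$, then $v=u^\star(\theta)$.
\item Either $U$ is compact or $R(\theta)+B(\theta)B^\top(\theta)>0$.
\end{enumerate}
\end{assumption}

\begin{remark}
\label{rem1}
Condition (ii) excludes spurious equilibria of the state-feedback loop. By \eqref{inc} with $x=x^\star$, it implies $\operatorname{rank}B=m$. Also, multiplying \eqref{inc} by $(x-x^\star)^\top$ shows that the premises of (ii) force
\begin{equation}
\label{rz}
R(\theta)(x-x^\star(\theta))=0 .
\end{equation}
Hence Assumption \ref{ass1} holds whenever $R(\theta)>0$ and $\operatorname{rank}B(\theta)=m$ on $\Theta$.
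\end{remark}

We will use the following standard form of the Hautus test.

\begin{lemma}
\label{lem1}
Let $A=J-R$ with $J=-J^\top$ and $R\ge0$. Let $M$ have $n$ columns and let $K>0$. The following are equivalent: $(A,M)$ is detectable; $(A,M^\top)$ is stabilizable; $A-M^\top KM$ is Hurwitz; the only solution of $\dot\zeta=A\zeta$ with $R\zeta\equiv0$ and $M\zeta\equiv0$ on $[0,1]$ is zero.
\end{lemma}

\begin{proof}
If $A\zeta=\mu\zeta$ or $A^\top\zeta=\mu\zeta$, then $\operatorname{Re}\mu\,|\zeta|^2=-\bar\zeta^\top R\zeta$. So the eigenvectors of $A$, and of $A^\top$, with $\operatorname{Re}\mu\ge0$ are exactly the complex eigenvectors of $J$ in $\ker R$. The same is true with $R$ replaced by $R+M^\top KM$. Each of the first three statements therefore says that $J$ has no eigenvector in $\ker R\cap\ker M$. The initial values of the solutions in the last statement form the largest $A$-invariant subspace of $\ker R\cap\ker M$. Since $A=J$ on $\ker R$, this subspace is nonzero exactly when such an eigenvector exists.
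\end{proof}

\subsection{The PI-PBC under square integrable perturbations}

\begin{proposition}
\label{pro1}
Let Assumption \ref{ass1} hold and let $T\in(0,\infty]$. Let $\vartheta:[0,T)\to\Theta$ be locally absolutely continuous, and let $(\xi,w)$ be a solution on $[0,T)$ of \eqref{pi} and
\begin{equation}
\label{per}
\dot\xi=f(\xi,u,\vartheta)+d,\qquad s=B^\top(\vartheta)(\xi-x^\star(\vartheta))+d_s,
\end{equation}
where $d,d_s,\dot\vartheta\in\call_2(0,T)$. Put $z:=\xi-x^\star(\vartheta)$ and $\tilde w:=w-u^\star(\vartheta)$.
\begin{enumerate}[(a)]
\item If $T<\infty$, then $(z,\tilde w)$ is bounded.
\item If $T=\infty$, then $(z(t),\tilde w(t))\to0$.
\item For every $\epsilon>0$ there is $\delta>0$, independent of the solution, such that $T=\infty$ and
\[
|z(0)|+|\tilde w(0)|+\|d\|_2+\|d_s\|_2+\|\dot\vartheta\|_2\le\delta
\]
imply $|z(t)|+|\tilde w(t)|\le\epsilon$ for all $t\geq0$.
\end{enumerate}
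\end{proposition}

\begin{proof}
\emph{Step 1: an energy estimate.} We omit the argument $\vartheta$. By \eqref{inc},
\begin{equation}
\label{zdot}
\dot z=\Lambda(u)z+B(u-u^\star)+d_1,\qquad
\dot{\tilde w}=K_I\big[K_P^{-1}(u-w)-\sigma\tilde w\big]+d_2,
\end{equation}
where $d_1:=d-\frac{d}{dt}x^\star(\vartheta)$ and $d_2:=-\frac{d}{dt}u^\star(\vartheta)$. Both are bounded almost everywhere by a constant times $|d|+|\dot\vartheta|$. Define $\nu:=K_P^{-1}(w-u)-s$, so that
\begin{equation}
\label{btz}
B^\top z=K_P^{-1}(w-u)-\nu-d_s .
\end{equation}
The variational inequality of the projection reads $\nu^\top(v-u)\le0$ for all $v\in U$. By compactness of $\Theta$, there is $\rho>0$ such that $U$ contains the closed ball of radius $\rho$ around every $u^\star(\theta)$. Taking $v=u^\star+\rho\nu/|\nu|$ when $\nu\neq0$ gives $\nu^\top(u-u^\star)\ge\rho|\nu|$.

Let $W:=\frac12|z|^2+\frac12|\tilde w|^2_{K_I^{-1}}$. From \eqref{zdot}, \eqref{btz} and $u-u^\star=(u-w)+\tilde w$,
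\begin{align*}
\dot W={}&-|z|_R^2-|u-w|^2_{K_P^{-1}}-\nu^\top(u-u^\star)-\sigma|\tilde w|^2\\
&-d_s^\top(u-w)-d_s^\top\tilde w+z^\top d_1+\tilde w^\top K_I^{-1}d_2 .
\end{align*}
Applying Young's inequality to $d_s^\top(u-w)$ yields $\dot W\le-D+2h\sqrt W+h^2$, where
\[
D:=|z|_R^2+\tfrac12|u-w|^2_{K_P^{-1}}+\rho|\nu|+\sigma|\tilde w|^2,\qquad h:=c\,(|d|+|d_s|+|\dot\vartheta|),
\]
and $c\ge1$ depends only on the model and the gains.

On an interval $[a,b]$ put $S:=(W(a)+\int_a^bh^2)^{1/2}$, $P:=\int_a^bh$ and $M:=\max_{[a,b]}\sqrt W$. Integration gives $W(t)+\int_a^tD\le S^2+2PM$ for $t\in[a,b]$. Thus $M^2\le S^2+2PM$, so $M\le S+2P$, and
\begin{equation}
\label{ene}
W(b)+\int_a^bD\le\left[\Big(W(a)+\int_a^bh^2\Big)^{1/2}+2\int_a^bh\right]^2 .
\end{equation}
This proves (a).

\emph{Step 2: small dissipation implies small energy.} We claim that for every $\epsilon>0$ there is $\delta_1\in(0,\epsilon]$ such that, for every solution and every unit interval,
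\begin{equation}
\label{win}
\int_a^{a+1}D\le\delta_1\quad\text{and}\quad\int_a^{a+1}h^2\le\delta_1\qquad\Longrightarrow\qquad W(a+1)\le\epsilon .
\end{equation}
No bound on $W(a)$ is assumed here.

Suppose the claim is false. After time shifts, there are solutions on $[0,1]$, indexed by $k$, with $\int_0^1(D_k+h_k^2)\to0$ and $W_k(1)>\epsilon$. We pass to subsequences without relabeling. Since $\dot\vartheta_k\to0$ in $\call_2$, we may assume that $\vartheta_k$ converges uniformly to a constant $\bar\theta\in\Theta$. Write $\bar R$, $\bar B$ and $\bar u^\star$ for the values at $\bar\theta$.

The signals $u_k-w_k$, $\sigma\tilde w_k$, $R(\vartheta_k)z_k$ and $d_{1,k}$ tend to zero in $\call_2$. By \eqref{btz}, $B^\top(\vartheta_k)z_k\to0$ in $\call_1$. By \eqref{pi}, $\dot w_k\to0$ in $\call_2$. Hence, with $v_k:=w_k(0)$,
\begin{equation}
\label{vk}
w_k-v_k\to0\ \text{ uniformly},\qquad u_k-v_k\to0\ \text{ in }\call_2 .
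\end{equation}

We first show that $v_k$ is bounded. If $\sigma>0$, then $v_k\to\bar u^\star$. If $U$ is compact, boundedness follows from \eqref{vk}. In the remaining case $\sigma=0$ and $U=\rea^m$. Then $\nu_k=0$, so $B^\top(\vartheta_k)z_k\to0$ in $\call_2$, and condition (iii) gives $z_k\to0$ in $\call_2$. Multiply the first equation of \eqref{zdot} by $\psi(t):=6t(1-t)$, which has integral one, and integrate by parts:
\[
\int_0^1\psi\,B(\vartheta_k)(u_k-u^\star(\vartheta_k))=-\int_0^1\big[\dot\psi z_k+\psi\Lambda(u_k,\vartheta_k)z_k+\psi d_{1,k}\big].
\]
The $\call_2$ norm of $\Lambda(u_k,\vartheta_k)$ is $O(1+|v_k|)$, so the right side is $o(1+|v_k|)$ by the Cauchy--Schwarz inequality. The left side is $\bar B(v_k-\bar u^\star)+o(1+|v_k|)$. As $\bar B$ has full column rank by Remark \ref{rem1}, $v_k$ is bounded.

We may therefore assume that $v_k\to v$. By \eqref{vk}, $u_k\to v$ in $\call_2$ and $v\in U$. Moreover, $v=\bar u^\star$ if $\sigma>0$. In all cases, the pair formed by $\bar\Lambda:=\Lambda(v,\bar\theta)$ and $\bar B$ is stabilizable. Lemma \ref{lem1} gives
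\begin{equation}
\label{obs}
\dot\zeta=\bar\Lambda\zeta,\quad\bar R\zeta\equiv0,\quad\bar B^\top\zeta\equiv0\ \text{ on }[0,1]\qquad\Longrightarrow\qquad\zeta\equiv0 .
\end{equation}
Now $z_k$ solves a linear equation whose matrix and forcing term converge in $\call_1$ to $\bar\Lambda$ and $\bar B(v-\bar u^\star)$. If $|z_k(0)|\to\infty$ along a subsequence, Gronwall's inequality shows that a further subsequence of $z_k/|z_k(0)|$ converges uniformly. Its limit has norm one at $t=0$ and satisfies the premises of \eqref{obs}, which is impossible.

So $z_k(0)$ is bounded, and a subsequence of $z_k$ converges uniformly to a function $\bar z$ with
\[
\dot{\bar z}=\bar\Lambda\bar z+\bar B(v-\bar u^\star),\qquad\bar R\bar z\equiv0,\qquad\bar B^\top\bar z\equiv0 .
\]
Applying \eqref{obs} to $\dot{\bar z}$ shows that $\bar z$ is constant. If $\sigma=0$, then \eqref{inc} and condition (ii) give $v=\bar u^\star$, which we already know when $\sigma>0$. Now \eqref{obs} applies to $\bar z$ itself, so $\bar z=0$. Thus $W_k(1)\to0$. This contradiction proves \eqref{win}.

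\emph{Step 3: small energy stays small.} Let $T=\infty$. Given $\epsilon$ and $\delta_1$ as above, choose $\delta_2\in(0,\delta_1]$ with $(\sqrt{\epsilon+\delta_2}+2\sqrt{\delta_2})^2\le\epsilon+\delta_1$. Suppose that
\begin{equation}
\label{trap}
W(a)\le\epsilon,\qquad\int_a^\infty h^2\le\delta_2 .
\end{equation}
By \eqref{ene}, $W\le2\epsilon$ on $[a,a+1]$ and $W(a+1)+\int_a^{a+1}D\le\epsilon+\delta_1$. If $\int_a^{a+1}D>\delta_1$, this gives $W(a+1)\le\epsilon$. Otherwise \eqref{win} gives the same bound. By induction, \eqref{trap} implies $W\le2\epsilon$ on $[a,\infty)$. Taking $a=0$ proves (c).

\emph{Step 4: the energy becomes small.} For any $b\le N$ we have $\int_0^Nh\le\int_0^bh+\sqrt N(\int_b^\infty h^2)^{1/2}$, so $\int_0^Nh=o(\sqrt N)$. Then \eqref{ene} gives
\[
\int_0^ND=o(N).
\]
Hence $\int_k^{k+1}D\le\delta_1$ for infinitely many integers $k$. Take one so large that $\int_k^\infty h^2\le\delta_2$. By \eqref{win}, condition \eqref{trap} holds with $a=k+1$. Thus $\limsup_{t\to\infty}W(t)\le2\epsilon$ for every $\epsilon>0$, which proves (b).
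\end{proof}

\begin{remark}[The exponent $2$ is sharp]
\label{rem2}
Take $U=\rea$, $\sigma=0$, any $K_P,K_I>0$, and the boost converter
\[
\dot x_1=-r_1x_1-ux_2+E,\qquad\dot x_2=ux_1-r_2x_2,
\]
with known $r_1,r_2,E>0$. Its equilibria are $X(v)=\frac{E}{r_1r_2+v^2}(r_2,v)^\top$. With $x^\star=X(u^\star)$ we have $B=(-x_2^\star,x_1^\star)^\top\ne0$ and $B^\top x^\star=0$, and Assumption \ref{ass1} holds. The signals $w=\sqrt{1+t}$, $s=-\dot w/K_I$ and $u=w-K_Ps$ satisfy \eqref{pi}.

Under this input, $x-X(u)$ obeys an exponentially stable linear equation forced by $-\frac{d}{dt}X(u)=O(t^{-3/2})$. Hence $x=O(t^{-1/2})$, and so $d_s:=s-B^\top x=O(t^{-1/2})$. This perturbation vanishes and belongs to $\call_r$ for every $r>2$. Nevertheless, $x\to0\neq x^\star$ and $w\to\infty$. In particular, convergence of a state estimate is not by itself enough to close the loop with the PI-PBC.
\end{remark}

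\begin{remark}
\label{rem3}
In \cite{BOBetal} the matrix $R$ is positive definite. The estimation error there is the product of an exponentially decaying transition matrix and a vector that is bounded regardless of excitation. Apply Proposition \ref{pro1} with $\xi=x$, $d=0$, $\vartheta$ constant and $d_s=B^\top(\hat x-x)$. It follows that, for $K_P,K_I>0$ and $\operatorname{rank}B=m$, the excitation assumption can be deleted from \cite[Proposition 3]{BOBetal}. The same argument gives global convergence with the simpler estimator of \cite[Remark 5]{BOBetal}, a question left open there.
\end{remark}

\subsection{State observation problem formulation}

We will apply Proposition \ref{pro1} to the \emph{observer} state, with $\xi=\hat x$ and $\vartheta=\hat\theta$. This leads to a design problem that does not mention convergence of the estimates.\\

\noindent{\bf Observer Problem.} Generate $\hat x$ and $\hat\theta\in\Theta$ from $(u,y_m)$ so that, for every input, the signals $\dot{\hat x}-f(\hat x,u,\hat\theta)$ and $\dot{\hat\theta}$ are square integrable.

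\section{Observer Design}
\label{sec3}

The following observer solves this problem with no assumption of observability, excitation or boundedness of $x$. We write $\Pi_\Theta$ for the Euclidean projection onto $\Theta$.

\begin{proposition}
\label{pro2}
Consider \eqref{sys} with a continuous input on $[0,T)$, $T\le\infty$. Fix $K_O>0$ and $\gamma,\lambda,\kappa>0$. Put $e_y:=y_m-C\hat x$ and define
\begin{subequations}
\label{ao}
\begin{align}
\dot{\hat x}&=f(\hat x,u,\hat\theta)+d,\qquad d:=\alpha C^\top K_Oe_y+\Psi\dot{\hat\theta},\\
\dot\Psi&=\big[\Lambda(u,\hat\theta)-\alpha C^\top K_OC\big]\Psi+\varphi(y_m,u),\label{psi}\\
\dot{\hat\theta}&=\lambda\big[\Pi_\Theta(\hat\theta+\gamma\alpha\Psi^\top C^\top K_Oe_y)-\hat\theta\big],\label{the}
\end{align}
\end{subequations}
where $\Psi\in\rea^{n\times q}$, $\hat\theta(0)\in\Theta$ and
\[
\alpha:=\frac{1}{1+\gamma\tra(\Psi^\top C^\top K_OC\Psi)+\kappa\,[\tra(\Psi^\top\Psi)]^2}.
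\]
Let $\tilde\theta:=\theta-\hat\theta$, $\eta:=x-\hat x-\Psi\tilde\theta$ and $V:=\frac12|\eta|^2+\frac{1}{2\lambda\gamma}|\tilde\theta|^2$. Along any solution on $[0,T)$, $\hat\theta$ stays in $\Theta$, $V$ is nonincreasing, and
\begin{equation}
\label{l2}
\int_0^T\big(\alpha|e_y|^2+|d|^2+|\dot{\hat\theta}|^2\big)\le c\,V(0),
\end{equation}
where $c$ depends only on $C$ and the observer gains.
\end{proposition}

\begin{proof}
By variation of constants in \eqref{the}, $\hat\theta(t)$ is a weighted average of $\hat\theta(0)$ and of values of $\Pi_\Theta$. Hence $\hat\theta(t)\in\Theta$ and $R(\hat\theta)\ge0$. From \eqref{reg},
\[
f(x,u,\theta)-f(\hat x,u,\hat\theta)=\Lambda(u,\hat\theta)(x-\hat x)+\varphi(y_m,u)\tilde\theta .
\]
The terms $\varphi\tilde\theta$ and $\Psi\dot{\hat\theta}$ cancel in $\dot\eta$, leaving $\dot\eta=[\Lambda(u,\hat\theta)-\alpha C^\top K_OC]\eta$. Therefore
\begin{equation}
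\label{eta}
\tfrac{d}{dt}\tfrac12|\eta|^2\le-\alpha|C\eta|_{K_O}^2 .
\end{equation}

Put $\omega:=\alpha\Psi^\top C^\top K_Oe_y$ and $\beta:=\dot{\hat\theta}/\lambda$. Since $\theta\in\Theta$, the projection satisfies $(\gamma\omega-\beta)^\top(\tilde\theta-\beta)\le0$. Thus
\[
\frac{d}{dt}\frac{|\tilde\theta|^2}{2\lambda\gamma}=-\frac1\gamma\beta^\top\tilde\theta
\le-\omega^\top\tilde\theta+\omega^\top\beta-\frac1\gamma|\beta|^2
\le-\omega^\top\tilde\theta+\frac\gamma4|\omega|^2 .
\]
The identity $C\Psi\tilde\theta=e_y-C\eta$ and the definition of $\alpha$ give, respectively,
\[
\omega^\top\tilde\theta\ge\frac\alpha2\big(|e_y|^2_{K_O}-|C\eta|^2_{K_O}\big),\qquad
\gamma|\omega|^2\le\gamma\alpha^2\tra(\Psi^\top C^\top K_OC\Psi)|e_y|_{K_O}^2\le\alpha|e_y|_{K_O}^2 .
\]
Together with \eqref{eta}, these yield $\dot V\le-\frac\alpha4|e_y|^2_{K_O}$.

Finally, $|\beta|\le\gamma|\omega|$, because $\Pi_\Theta$ is nonexpansive and fixes $\hat\theta$. Hence
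\[
|d|+|\dot{\hat\theta}|\le c_1\alpha(1+\|\Psi\|^2)|e_y|\le c_2\sqrt\alpha\,|e_y|
\]
for constants $c_1,c_2$, where the last step uses $\alpha\le(1+\kappa\|\Psi\|^4)^{-1}$. Integrating the bound on $\dot V$ proves \eqref{l2}.
\end{proof}

\section{Observer-based PI-PBC}
\label{sec4}

The proposed controller consists of \eqref{pi} and \eqref{ao}, connected by
\begin{equation}
\label{ce}
\vartheta=\hat\theta,\qquad s=B^\top(\hat\theta)(\hat x-x^\star(\hat\theta)).
\end{equation}
After extending $x^\star$ and $u^\star$ to $\rea^q$ by composition with $\Pi_\Theta$, it has the form \eqref{con}. Its state is $\chi=(w,\hat x,\Psi,\hat\theta)$, and $\mathcal X$ is the set where $\hat\theta\in\Theta$.

\subsection{Unknown parameters}

In the adaptive case we require open-loop stability at the operating points. This is automatic when $R(\theta)>0$.

\begin{assumption}
\label{ass2}
The matrix $\Lambda(u^\star(\theta'),\theta)$ is Hurwitz for all $\theta,\theta'\in\Theta$.
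\end{assumption}

The converter with parameter $\theta$, driven by the duty ratio computed for $\theta'$, then has the steady state
\[
\bar x(\theta',\theta):=-\Lambda(u^\star(\theta'),\theta)^{-1}G(u^\star(\theta'))E(\theta).
\]

\begin{proposition}[Main result]
\label{pro3}
Let Assumptions \ref{ass1} and \ref{ass2} hold. Consider \eqref{sys} in closed loop with \eqref{pi}, \eqref{ao} and \eqref{ce}, with \emph{any} $K_P,K_I,K_O>0$ and $\gamma,\lambda,\kappa>0$.
\begin{enumerate}[(a)]
\item For all $\theta\in\Theta$ and all initial conditions with $\hat\theta(0)\in\Theta$, the solution exists on $[0,\infty)$, is bounded, and satisfies
\begin{equation}
\label{lim}
u-u^\star(\hat\theta)\to0,\qquad y_m-Cx^\star(\hat\theta)\to0,\qquad x-\bar x(\hat\theta,\theta)\to0 .
\end{equation}
In particular, every component of $y_m$ whose desired value does not depend on $\theta$ converges to that value.
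\item For every $\theta\in\Theta$ and $M,\epsilon>0$ there is $\delta>0$ with the following property. If $\|\Psi(0)\|\le M$, $\hat\theta(0)\in\Theta$, and $(x,\hat x,w,\hat\theta)$ starts within $\delta$ of $(x^\star(\theta),x^\star(\theta),u^\star(\theta),\theta)$, then it stays within $\epsilon$ of that point.
\item The following statements are equivalent.
\begin{enumerate}[{\bf S1}]
\item The proposed controller achieves global state regulation.
\item Some controller of the form \eqref{con} achieves global state regulation.
\item For all $\theta,\theta'\in\Theta$, the equality $C\bar x(\theta',\theta)=Cx^\star(\theta')$ implies $u^\star(\theta')=u^\star(\theta)$.
\end{enumerate}
\end{enumerate}
\end{proposition}

The proof needs a variant of the classical stability result for slowly varying systems, in which an additional damping term may vary arbitrarily fast.

\begin{lemma}
\label{lem2}
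Let $A(t)$ and $S(t)$ be bounded continuous matrices on $[0,\infty)$, with $A+A^\top\le0$ and $S\ge0$. Assume that $\max_{\tau\in[0,1]}\|A(t+\tau)-A(t)\|\to0$ and that every limit point of $A(t)$ as $t\to\infty$ is Hurwitz. Then $\dot\zeta=[A(t)-S(t)]\zeta$ is uniformly exponentially stable.
\end{lemma}

\begin{proof}
The transition matrix satisfies $\|\Phi(t,\tau)\|\le1$ for $t\ge\tau$. It is thus enough to prove $\limsup_{k\to\infty}\|\Phi(k+1,k)\|<1$. Otherwise there are $k_j\to\infty$ and solutions on $[k_j,k_j+1]$ whose shifts $\zeta_j$ to $[0,1]$ satisfy $|\zeta_j(0)|=1$ and $|\zeta_j(1)|\to1$. The energy balance gives $\int_0^1\zeta_j^\top S(k_j+\cdot)\zeta_j\to0$, so $S(k_j+\cdot)\zeta_j\to0$ in $\call_2$.

Along a subsequence, $A(k_j+\cdot)$ converges uniformly to a constant Hurwitz matrix $\bar A$, and $\zeta_j$ converges uniformly to $e^{\bar At}\zeta_0$ for some $\zeta_0$. Then $|e^{\bar At}\zeta_0|^2=1$ on $[0,1]$, and by analyticity for all $t$. This contradicts the Hurwitz property.
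\end{proof}

\begin{proof}[Proof of Proposition \ref{pro3}]
(a) Let $[0,T)$ be the maximal interval of existence. By Proposition \ref{pro2}, the pair $(\hat x,w)$ satisfies the hypotheses of Proposition \ref{pro1} with $\vartheta=\hat\theta$ and $d_s=0$. If $T<\infty$, then $\hat x$, $w$ and hence $u$ are bounded. The linear equations \eqref{sys} and \eqref{psi} then show, in this order, that $x$ and $\Psi$ are bounded on $[0,T)$, contradicting maximality. So $T=\infty$, and Proposition \ref{pro1}(b) gives
\[
\hat x-x^\star(\hat\theta)\to0,\qquad w-u^\star(\hat\theta)\to0 .
\]
Since $\Pi_U$ is Lipschitz and fixes $u^\star(\hat\theta)$, the first limit in \eqref{lim} follows.

This limit, together with $\dot{\hat\theta}\in\call_2$ and Assumption \ref{ass2}, shows that both $\Lambda(u,\theta)$ and $\Lambda(u,\hat\theta)$ satisfy the hypotheses on $A$ in Lemma \ref{lem2}. Applying the lemma to \eqref{sys} with $S=0$ shows that $x$ is bounded, and hence so is $\varphi(y_m,u)$. Applying it to \eqref{psi} with $S=\alpha C^\top K_OC$, where $0<\alpha\le1$, shows that $\Psi$ is bounded. Thus the whole solution is bounded and $\inf_t\alpha(t)>0$. Now \eqref{l2} gives $e_y\in\call_2$. As $\dot e_y$ is bounded, Barbalat's lemma gives $e_y\to0$, which proves the second limit.

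The map $\bar x(\cdot,\theta)$ is Lipschitz on $\Theta$, and $\zeta:=x-\bar x(\hat\theta,\theta)$ satisfies
\[
\dot\zeta=\Lambda(u,\theta)\zeta+f(\bar x(\hat\theta,\theta),u,\theta)-\tfrac{d}{dt}\bar x(\hat\theta,\theta).
\]
The second term on the right tends to zero by the first limit in \eqref{lim}, and the third belongs to $\call_2$. Uniform exponential stability gives $\zeta\to0$.

(b) For $\|\Psi(0)\|\le M$ we have $V(0)=O(\delta^2)$. By Proposition \ref{pro2}, the quantities $\sup_t|\tilde\theta|$, $\|d\|_2$ and $\|\dot{\hat\theta}\|_2$ are $O(\delta)$. By Proposition \ref{pro1}(c), the signals $\hat x-x^\star(\theta)$, $w-u^\star(\theta)$ and hence $\tilde u:=u-u^\star(\theta)$ tend to zero with $\delta$, uniformly in time. The error $\tilde x:=x-x^\star(\theta)$ obeys
\[
\dot{\tilde x}=\Big[\Lambda(u^\star(\theta),\theta)+\sum_{i=1}^mJ_i\tilde u_i\Big]\tilde x+B(\theta)\tilde u .
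\]
For small $\sup_t|\tilde u|$, a quadratic Lyapunov function of the Hurwitz matrix $\Lambda(u^\star(\theta),\theta)$ bounds $\sup_t|\tilde x|$ by a constant times $|\tilde x(0)|+\sup_t|\tilde u|$. This proves (b).

(c) Clearly {\bf S1} implies {\bf S2}. Assume {\bf S3}. By \eqref{lim}, every limit point $\theta'$ of $\hat\theta(t)$ satisfies $C\bar x(\theta',\theta)=Cx^\star(\theta')$. Hence $u^\star(\theta')=u^\star(\theta)$, and so $\bar x(\theta',\theta)=x^\star(\theta)$. Compactness of $\Theta$ and \eqref{lim} give {\bf S1}.

Finally, assume {\bf S2} and let $C\bar x(\theta',\theta)=Cx^\star(\theta')$. Run the given controller on the converter with parameter $\theta'$. The solution is bounded, so its $\omega$-limit set is nonempty, invariant and contained in $\rea^n\times\mathcal X$. A solution in this set has the form $(x^\star(\theta'),\chi(t))$, with $u\equiv u^\star(\theta')$. Under this input, the converter with parameter $\theta$ can rest at $\bar x(\theta',\theta)$, where it produces the same measurement. Therefore $(\bar x(\theta',\theta),\chi(t))$ is a closed-loop solution for the parameter $\theta$. Its input is constantly $u^\star(\theta')$ and must converge to $u^\star(\theta)$. This proves {\bf S3}.
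\end{proof}

\subsection{Known parameters}

If $\theta$ is known we take $q=0$ and drop it from the notation. Then $\alpha=1$, and \eqref{ao} reduces to the observer
\begin{equation}
\label{lue}
\dot{\hat x}=f(\hat x,u)+C^\top K_O(y_m-C\hat x)
\end{equation}
considered, with scalar gain, in \cite{SACetal}. Assumption \ref{ass2} is no longer needed. The role of detectability at the target is known from \cite{SACetal}. The next result adds that, for the PI-PBC, every constant observer gain gives global stability.

\begin{proposition}
\label{pro4}
Consider \eqref{sys} with known parameters, in closed loop with \eqref{pi}, \eqref{lue} and $s=B^\top(\hat x-x^\star)$, with any $K_P,K_I,K_O>0$.
\begin{enumerate}[(a)]
\item Under Assumption \ref{ass1}, the equilibrium $(x,\hat x,w)=(x^\star,x^\star,u^\star)$ is globally asymptotically stable if and only if $(\Lambda(u^\star),C)$ is detectable.
\item If $\sigma>0$, it is globally asymptotically stable if and only if $(\Lambda(u^\star),B)$ is stabilizable and $(\Lambda(u^\star),C)$ is detectable.
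\end{enumerate}
\end{proposition}

\begin{proof}
Let Assumption \ref{ass1} and detectability hold, and put $e:=x-\hat x$. By Proposition \ref{pro2}, $|e|$ is nonincreasing and $\|d\|_2\le c|e(0)|$ for a constant $c$. Proposition \ref{pro1} then gives existence on $[0,\infty)$, Lyapunov stability, and $(\hat x,w,u)\to(x^\star,u^\star,u^\star)$. In the equation $\dot e=[\Lambda(u)-C^\top K_OC]e$, the matrix converges to a limit that is Hurwitz by Lemma \ref{lem1}. Hence $e\to0$ by Lemma \ref{lem2}. This proves sufficiency in (a) and (b).

If detectability fails, Lemma \ref{lem1} provides a nonzero solution of $\dot\zeta=\Lambda(u^\star)\zeta$ with $R\zeta\equiv0$ and $C\zeta\equiv0$. By analyticity these identities hold for all time, so $|\zeta|$ is constant. Then $(x^\star+\zeta,x^\star,u^\star)$ is a closed-loop solution that does not approach the equilibrium. If stabilizability fails, we obtain such a $\zeta$ with $B^\top\zeta\equiv0$ in place of $C\zeta\equiv0$, and use the solution $(x^\star+\zeta,x^\star+\zeta,u^\star)$.
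\end{proof}

\section{Application to the \'Cuk Converter}
\label{sec5}

\subsection{Control problem formulation}

We take the example of \cite{BOBetal},
\begin{equation}
\label{cuk}
\begin{aligned}
L_1\tfrac{d}{dt}i_1&=-r_1i_1-(1-u)v_2+E, &\qquad C_1\dot v_2&=(1-u)i_1+ui_3,\\
L_2\tfrac{d}{dt}i_3&=-r_2i_3-uv_2-v_4, & C_2\dot v_4&=i_3-gv_4,
\end{aligned}
\end{equation}
with $U=[0,1]$ and $y_m=v_4$. The resistances $r_1,r_2\ge0$ are known and may vanish. The load conductance and the input voltage are unknown:
\[
\theta=(g,E)\in\Theta:=[g_-,g_+]\times[E_-,E_+],\qquad g_-,E_->0 .
\]
The model has the form \eqref{sys} with $x=(\sqrt{L_1}\,i_1,\sqrt{C_1}\,v_2,\sqrt{L_2}\,i_3,\sqrt{C_2}\,v_4)$, and $g$ multiplies the measured variable. The dissipation matrix is singular even when $r_1,r_2>0$.

The goal is $v_4\to-V_d$ for a given $V_d>0$. For a constant $u\in(0,1)$ put $k:=u/(1-u)$. The equilibria with $v_4=-V_d$ are characterized by
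\begin{equation}
\label{equ}
i_1=kgV_d,\qquad v_2=\frac{(1+r_2g)V_d}{u},\qquad i_3=-gV_d,
\end{equation}
and
\begin{equation}
\label{qua}
r_1gV_dk^2-Ek+(1+r_2g)V_d=0 .
\end{equation}
We assume that the set point is strictly feasible on $\Theta$, that is,
\begin{equation}
\label{fea}
E_-^2>4r_1g_+(1+r_2g_+)V_d^2 .
\end{equation}
We select the root with the smaller input current,
\[
k^\star(\theta):=\frac{2(1+r_2g)V_d}{E+\sqrt{E^2-4r_1g(1+r_2g)V_d^2}},\qquad u^\star:=\frac{k^\star}{1+k^\star}\in(0,1),
\]
and define $x^\star(\theta)$ by \eqref{equ}. These maps are smooth on $\Theta$, and
\[
B^\top x=v_2^\star(i_1-i_3)-(i_1^\star-i_3^\star)v_2,\qquad v_2^\star>0,\qquad i_1^\star-i_3^\star>0 .
\]

\subsection{Global regulation from the output voltage}

\begin{proposition}
\label{pro5}
Assume \eqref{fea}. For all positive gains and every $\sigma\ge0$, including the pure PI $\sigma=0$, the controller of Proposition \ref{pro3} achieves global state regulation of \eqref{cuk}, with $u(t)\in[0,1]$.
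\end{proposition}

\begin{proof}
Fix $\theta$ and a constant $u\in[0,1]$. Consider a solution of the source-free equations that dissipates no energy. It has $v_4\equiv0$, hence $i_3\equiv0$, hence $uv_2\equiv0$. If $u\in(0,1)$, then $v_2\equiv0$, and the equation for $v_2$ gives $i_1\equiv0$. Lemma \ref{lem1} with $M=0$ proves Assumption \ref{ass2}.

Suppose in addition that $B^\top x\equiv0$. Then $i_1=bv_2$ with $b:=(i_1^\star-i_3^\star)/v_2^\star>0$. If $u>0$, then $v_2\equiv0$ and so $i_1\equiv0$. If $u=0$, then $C_1\dot v_2=bv_2$, while the stored energy $\frac12(L_1b^2+C_1)v_2^2$ is constant, so again the solution is zero. Lemma \ref{lem1} gives all the stabilizability conditions in Assumption \ref{ass1}. Condition (iii) holds because $U$ is compact.

For condition (ii), take an equilibrium with $u\in[0,1]$ and zero passive output. By \eqref{rz}, $v_4=-V_d$ and $r_1i_1=r_1i_1^\star$. The equation for $v_4$ gives $i_3=i_3^\star$. The two inductor equations now give $(1-u)v_2=(1-u^\star)v_2^\star$ and $uv_2=u^\star v_2^\star$. Adding them gives $v_2=v_2^\star>0$, and hence $u=u^\star$.

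It remains to verify {\bf S3}. The equality $C\bar x(\theta',\theta)=Cx^\star(\theta')$ means that $k^\star(\theta')$ solves \eqref{qua} for the parameter $\theta$. If $r_1=0$, the only root is $k^\star(\theta)$. If $r_1>0$, the other root $k^+$ satisfies
\[
k^+>\frac{E_-}{2r_1g_+V_d}>\frac{2(1+r_2g_+)V_d}{E_-}>k^\star(\theta'),
\]
where the middle inequality is \eqref{fea}. In both cases $k^\star(\theta')=k^\star(\theta)$. Proposition \ref{pro3}(c) completes the proof.
\end{proof}

\begin{remark}
Excitation does fail along some trajectories of this example. If $\Theta$ has nonempty interior, there are $\theta'\ne\theta$ with $u^\star(\theta')=u^\star(\theta)$. The values $x=x^\star(\theta)$, $\hat x=x^\star(\theta')$, $\hat\theta=\theta'$ and $w=u^\star(\theta)$ then remain constant. Along this solution, no estimator can distinguish the two converters from $(u,y_m)$. The true state is nevertheless at its desired value.
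\end{remark}

\section{Conclusions and Future Work}
\label{sec6}

Under Assumptions \ref{ass1} and \ref{ass2}, the observer-based PI-PBC extends to saturated converters with semidefinite dissipation, unknown sources, and unknown resistive elements acting on measured variables. It needs no excitation and no restriction on the positive gains. It regulates the full state whenever any controller of the class \eqref{con} does.

Three questions remain. We do not know whether Assumption \ref{ass2} can be weakened to detectability in the adaptive case. Unknown inductances and capacitances, and unknown resistances acting on unmeasured variables, are not covered. Finally, transient performance and the effect of persistent measurement noise have not been studied here.

\end{document}
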